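\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{asmp}{Assumption}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\oi}{\bar\imath}

\begin{document}

\title{\LARGE \bf How Many Controls Does Active State Tracking Need?\\ Sharp Average--Cost Bounds for Two--State Chains\\ with Nonnegative Correlation and Gaussian Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A threshold sensing strategy is simple to implement when it switches among few controls. We determine what this simplicity costs. A two--state Markov chain with nonnegative correlation is tracked through a finite set of Gaussian sensors, and the objective is the long--run average of mean--squared error plus sensing cost. Consider all instances whose optimal cost is at least $\delta$, and let $\Lambda=\ln(1/\delta)$. For each fixed $K$, we find the exact order, as $\delta\to0$, of the worst--case factor lost by the best strategy that uses only $K$ controls. It is $1/\delta$ for $K=1$, $(\Lambda/\ln\Lambda)^{2/K}$ for even $K$, and $(\Lambda/\ln\ln\Lambda)^{2/(K+1)}$ for odd $K\geqslant3$. If the measurement covariances do not depend on the state, it is $\Lambda^{1/K}$ for every $K\geqslant2$. To guarantee a sufficiently large constant factor, $\Theta(\ln\ln(1/\delta))$ controls are necessary and sufficient. The upper bounds are attained by threshold strategies, with constants that do not depend on the chain, the sensors, their costs or the measurement dimension. The lower bounds need only scalar measurements and apply to all adaptive strategies.
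\end{abstract}

\section{Introduction}

In active state tracking, a controller follows a hidden Markov chain and decides at every time slot which measurement to pay for. A mobile phone in a body sensing network, for instance, decides how many samples to request from each sensor. The number of available controls can be very large, and one would like to keep only a few of them.

Zois and Mitra \cite{ZM} formulated this task as a partially observable Markov decision process (POMDP) with Gaussian measurements, whose cost combines mean--squared error (MSE) and sensing cost. For two states and scalar measurements, they proved that the cost--to--go is concave, described the optimal strategy by thresholds on the predicted belief, and gave conditions under which a single control is optimal. They also observed that few controls take part in their myopic strategy in practice. In this paper, we ask how far these conclusions can be pushed: how close to optimal can a strategy with $K$ controls be guaranteed to be?

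The present work departs from \cite{ZM} in three respects.
\begin{enumerate}
\item[i.] We compute the worst--case loss for every number $K$ of controls. Passive sensing is the case $K=1$.
\item[ii.] We assume no ordering of the sensors or of their costs, and we allow measurement vectors of any dimension.
\item[iii.] We study the long--run average cost of a nonnegatively correlated chain, rather than a finite horizon.
\end{enumerate}

Most structural results in controlled sensing concern exact optimality under ordering assumptions. Threshold strategies are obtained in \cite{KD}, monotone sampling rules for change detection in \cite{K12}, and myopic bounds beyond Blackwell dominance in \cite{K19}. For a static state, the gain due to adaptivity is quantified in \cite{NJ}. These works do not bound the loss caused by discarding controls.

Asymptotic results are available when the sensors are held fixed. The filtering error of a slow chain observed by one sensor is found in \cite{KZ}. Closest to our question is change detection with costly observations, where an on--off rule with two thresholds is asymptotically optimal \cite{BV}, and where multi--level rules have been designed for several experiments \cite{LB}. Our guarantees are instead uniform over all sensor sets, and under this requirement no fixed number of controls is enough. We know of no earlier uniform bound of this kind for $K\geqslant2$.

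Several ideas that we use come from elsewhere. That sensing effort should grow as a decision approaches appears in \cite{MS,K12,BV}. Geometric grids are a standard source of $K$th roots, as in batched bandits \cite{PRCS}. We also use occupation measures \cite{Borkar}, a level--crossing argument in the spirit of \cite{BP}, and integral representations of divergences \cite{SV}. That the two relative entropies of a Gaussian pair bound each other in a dimension--free way is known \cite{Zhang}; we need a truncated version. All the forms that we use are proved below.

Our main contribution is the exact order of the worst--case loss for every fixed $K$, together with bounds that are uniform in $K$. The lower bounds come from explicit scalar examples. The upper bounds come from a procedure that extracts a short ladder of controls from an arbitrary sensor set. Both rest on one pair of inequalities for the rate at which the belief crosses a level.

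Section II defines the problem and Section III states the results. Section IV develops the level--crossing inequalities. Section V constructs the strategies, Section VI gives the examples, and Section VII concludes. Proofs are collected in the Appendix.

\textbf{Notation}. We write $X\lesssim Y$ or $Y\gtrsim X$ if $X\leqslant CY$ for an absolute constant $C$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. In $\asymp_K$, the constants may depend on $K$. For an event $A$, $\E[X;A]=\E[X\mathbf 1_A]$. For a state $i\in\{1,2\}$, the other state is $\oi$. Relative entropy is denoted by $\KL$, and $x^+=\max(x,0)$.

\section{Problem Definition}

\subsection{System Model}

The hidden state is a Markov chain on $\{1,2\}$. It moves from $1$ to $2$ with probability $a$ and from $2$ to $1$ with probability $b$. The following is assumed throughout.

\begin{asmp}\label{as}
The chain is irreducible and nonnegatively correlated, \emph{i.e.} $a,b>0$ and $a+b\leqslant1$.
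\end{asmp}

We label the states so that $a\leqslant b$. The stationary probabilities are then $\pi_1=b/(a+b)\geqslant\pi_2=a/(a+b)$, and each of the two transitions occurs at rate
\[
\phi\doteq\pi_1a=\pi_2b .
\]
The chain starts in its stationary distribution.

Before the measurement of slot $k$, the controller selects $u_k$ from a finite set $\mathcal U$. Given state $i$ and control $u$, the measurement is independent of the past and has a nondegenerate Gaussian density $f_i^u=\mathcal N(\mathbf m_i^u,\mathbf Q_i^u)$, whose dimension may depend on $u$. An instance has \emph{equal covariances} if $\mathbf Q_1^u=\mathbf Q_2^u$ for every $u$. For scalar measurements, these are Cases I and III of \cite{ZM}.

Let $p_k$ and $q_k$ be the conditional probabilities of state $2$ just before and just after the measurement of slot $k$. Bayes' rule gives $q_k$, and
\[
p_{k+1}=\Phi(q_k)\doteq a(1-q_k)+(1-b)q_k\in[a,1-b].
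\]

\subsection{Review of the Current Cost}

The current cost is
\[
\ell(p,u)=e(p,u)+c(u),\qquad c(u)\geqslant0 .
\]
This is the cost in the dynamic program of \cite{ZM}, divided by the weight $1-\lambda$ of the MSE term, with $\lambda/(1-\lambda)$ absorbed in $c$. There, $e(p,u)$ is the MSE of the Kalman--like update \cite{ZLM} applied to the predicted belief $p$. Equivalently, it is the least MSE of an affine estimator of the indicator vector of the state. Our results also hold if $e(p,u)$ is the MSE of the Bayes estimator, because we use only that
\begin{equation}\label{eq:e}
e(\cdot,u)\text{ is concave},\qquad 2\E[q(1-q)\mid p,u]\leqslant e(p,u)\leqslant2p(1-p).
\end{equation}
For both choices, concavity holds because the MSE of a fixed estimator is affine in $p$. The two bounds are the MSEs of the best estimator and of the best constant.

\subsection{Optimization Problem}

A strategy $\sigma$ may be randomized and may depend on all past measurements and controls. Its cost is
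\[
J(\sigma)=\limsup_{L\to\infty}\frac1L\sum_{k=1}^L\E\,\ell(p_k,u_k).
\]
Let $J^*=\inf_\sigma J(\sigma)$. Let $J_K$ be the infimum over strategies confined to some set of at most $K$ controls, which may be chosen to suit the instance. A \emph{threshold strategy} divides $[0,1]$ into finitely many intervals and selects the control according to the interval that contains $p_k$. A strategy with $K-1$ thresholds uses at most $K$ controls.

\vspace{4pt}\noindent\textbf{Control Reduction Problem.} Determine
\[
\rho_K(\delta)\doteq\sup\{J_K/J^*:\ \text{instances satisfying Assumption \ref{as} with }J^*\geqslant\delta\},
\]
and the same supremum $\rho_K^{=}(\delta)$ over instances with equal covariances.

\section{Main Results}

We write $\Lambda=\ln(1/\delta)$ and assume throughout that $\delta\leqslant\delta_0$, where $\delta_0>0$ is a small absolute constant. For $K\geqslant2$, define
\[
\Gamma_K=\begin{cases}(\Lambda/\ln\Lambda)^{2/K},&K\text{ even},\\[2pt](\Lambda/\ln\ln\Lambda)^{2/(K+1)},&K\text{ odd}.\end{cases}
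\]

\begin{thm}\label{thm:up}
Under Assumption \ref{as}, let $J^*\geqslant\delta$ and $K\geqslant2$. There is a threshold strategy $\sigma$ with at most $K$ controls and at most $2K-1$ thresholds such that $J(\sigma)\lesssim\Gamma_KJ^*$. If the instance has equal covariances, there is such a strategy with $J(\sigma)\lesssim\Lambda^{1/K}J^*$.
\end{thm}

None of these rates can be improved, even by strategies of arbitrary form.

\begin{thm}\label{thm:low}
As $\delta\to0$, we have $\rho_1(\delta)\asymp\rho_1^=(\delta)\asymp1/\delta$, and for every fixed $K\geqslant2$,
\[
\rho_K(\delta)\asymp_K\Gamma_K,\qquad\rho_K^=(\delta)\asymp_K\Lambda^{1/K}.
\]
In addition, $\rho_K^=(\delta)\gtrsim\Lambda^{1/(3K)}$ for all $K\geqslant1$ and all $\delta\leqslant\delta_0$. All the lower bounds hold already for symmetric chains with scalar measurements.
\end{thm}

\begin{cor}\label{cor}
There is an absolute constant $A_0$ such that, for every $A\geqslant A_0$, the smallest $K$ with $\rho_K(\delta)\leqslant A$ satisfies
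\[
\frac{\ln\ln(1/\delta)}{6\ln A}\leqslant K\leqslant2+\frac{4\ln\ln(1/\delta)}{\ln A}.
\]
The same bounds hold for $\rho_K^=$.
\end{cor}

The need for a growing number of controls is due to the sensing costs, as the next result shows.

\begin{thm}\label{thm:eq}
Under Assumption \ref{as}, if all controls have the same sensing cost, then some strategy $\sigma$ with at most two controls and one threshold has $J(\sigma)\lesssim J^*$.
\end{thm}

Theorems \ref{thm:up} and \ref{thm:eq} are proved in Appendix H, and Theorem \ref{thm:low} and Corollary \ref{cor} in Appendix I.

Informally, the rates arise as follows. After the state changes, the log--odds of the belief must climb a distance of about $\Lambda$. False excursions reach height $z$ with frequency about $e^{-z}$, so a control of cost $\delta e^z$ becomes affordable at that height. A good strategy therefore climbs a ladder of ever faster and costlier controls, and $K$ geometrically spaced rungs lose a factor $\Lambda^{1/K}$. With unequal covariances, a control can be fast in one direction only. Each direction then needs its own ladder, which doubles the exponent. For odd $K$, the two ladders have to share a control. A Gaussian sensor of large speed $d$ in one direction has speed at least of order $\ln d$ in the other, and this turns $\ln\Lambda$ into $\ln\ln\Lambda$.

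\section{Structural Properties}

\subsection{Balanced Laws}

\begin{defn}
Let $(p,u)$ be a random pair in $[a,1-b]\times\mathcal U$. Let $q$ be the posterior after one measurement with prior $p$ and control $u$. The law of $(p,u)$ is \emph{balanced} if $p'\doteq\Phi(q)$ has the same distribution as $p$. For such a law, we set
\[
S\doteq\E[p(1-p)+c(u)].
\]
\end{defn}

\begin{lem}\label{lem:bal}
For every strategy $\sigma$, there is a balanced law with $\E\ell=J(\sigma)$, supported on the closure of the set of pairs $(p,u)$ that $\sigma$ can produce. There is also a balanced law with $\E\ell=J^*$. Every balanced law satisfies
\begin{equation}\label{eq:S}
\E p=\E q=\pi_2,\qquad\tfrac12\E\ell\leqslant S\leqslant\E\ell+2\phi .
\end{equation}
\end{lem}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

\subsection{Truncated Divergences}

We need to measure how fast a control moves the belief away from state $i$ when only jumps of size up to $t$ count. Omitting the superscript $u$, we define for $s\geqslant0$ and $t\geqslant0$
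\begin{gather*}
H_i(s)=\int(f_{\oi}-e^sf_i)^+,\qquad\kappa_i(s)=H_i(s),\qquad\kappa_i(-s)=e^{-s}H_{\oi}(s),\\
D_i(t)=\int_{-\infty}^t\kappa_i(s)\,ds .
\end{gather*}
The function $H_i$ is nonincreasing with values in $[0,1]$, and $D_i$ is nondecreasing. For every real $s$,
\begin{equation}\label{eq:kappa}
\kappa_i(s)=\min(1,e^s)-\int\min(f_{\oi},e^sf_i).
\end{equation}
Let $B=-\ln\int\sqrt{f_1f_2}$ be the Bhattacharyya distance.

\begin{lem}\label{lem:D}
For every control, both values of $i$ and all $t\geqslant1$, the following hold.
\begin{enumerate}
\item[(a)] $D_i(t)\leqslant\min\{\KL(f_{\oi}\|f_i),\,2t,\,tD_i(1)\}$.
\item[(b)] $\int_I\kappa_i\leqslant D_i(t)\leqslant2\int_{-1}^t\kappa_i$ for every interval $I$ of length $t$.
\item[(c)] $D_1(1)\asymp D_2(1)$ and $D_i(t)\gtrsim\min(B,t)$.
\item[(d)] $D_{\oi}(t)\gtrsim\ln(1+D_i(t))$. With equal covariances, $D_1=D_2$.
\end{enumerate}
\end{lem}
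\begin{IEEEproof}See Appendix B.\end{IEEEproof}

\subsection{Level Crossings}

We call $\{p\leqslant1/2\}$ \emph{side} $1$ and $\{p\geqslant1/2\}$ \emph{side} $2$, so that state $i$ is the more likely one on side $i$. We write $\E_i[X;A]=\E[X;A\cap\text{side }i]$ and $r=\min(p,1-p)$. Note that $p(1-p)\leqslant r\leqslant2p(1-p)$.

A number $\eta$ is an \emph{admissible scale} if $\phi\leqslant\eta\leqslant\pi_2/(400e)$. This forces $a,b\leqslant1/2$. Given such a scale, we set
\[
W=\frac\eta\phi\geqslant1,\qquad T_i=\ln\frac{\pi_i}{400\eta}\geqslant1,\qquad\gamma_i(u)=\frac{\pi_ic(u)}\eta .
\]
Then $T_2\leqslant T_1$ and $\gamma_2\leqslant\gamma_1$. The \emph{height} of a belief on side $i$ is
\[
z=T_i+\ln\frac r{1-r}\leqslant T_i .
\]
Since $1/2\leqslant1-r\leqslant1$, we have on side $i$
\begin{equation}\label{eq:height}
\frac{200\eta e^z}{\pi_i}\leqslant r\leqslant\frac{400\eta e^z}{\pi_i},\qquad c(u)\leqslant r\gamma_i(u)e^{-z}\leqslant400\,c(u).
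\end{equation}

The next lemma is the main tool. Part (a) says that no strategy moves the belief through a range of heights much more often than the state changes. Part (b) says that an accurate strategy must do so about that often.

\begin{lem}\label{lem:cross}
Fix an admissible scale, a side $i$, a balanced law and $t\geqslant1$.
\begin{enumerate}
\item[(a)] For $s\leqslant s'$, we have $\E_i[rD_i^u(t);\,s\leqslant z\leqslant s']\leqslant4\phi(s'-s+t+1)$.
\item[(b)] If $S\leqslant\eta$ and $t\leqslant T_i$, then $\E_i[rD_i^u(t);\,z\leqslant t]\geqslant\phi t/4$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

\section{Strategies with Few Controls}

\subsection{Two Simple Regimes}

When the optimal cost is very large or very small, two controls are enough.

\begin{lem}\label{lem:easy}
(a) Always using a cheapest control costs at most $J^*+2\pi_1\pi_2$. (b) If $J^*\leqslant\phi/2$, some strategy with at most two controls and one threshold costs at most $4J^*$.
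\end{lem}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

\subsection{Segments and Ladders}

For the rest of this section, we fix an admissible scale $\eta$.

\begin{defn}
A \emph{segment} consists of a side, a closed interval of heights and a control $w$. We identify it with the set of pairs $(p,w)$ whose belief lies on that side and has height in that interval. The \emph{load} of a finite family of segments with union $\mathcal A$ is the supremum of $\E[r+c(u);\mathcal A]/\eta$ over all balanced laws.
\end{defn}

Loads are subadditive. If the intervals of a family cover both sides, the family defines a threshold strategy $\sigma$, with overlaps resolved by any fixed priority. By Lemma \ref{lem:bal},
\begin{equation}\label{eq:load}
J(\sigma)\leqslant2\eta\times\text{load}.
\end{equation}

\begin{lem}\label{lem:seg}
Consider a control $w$ on side $i$.
\begin{enumerate}
\item[(a)] On the heights $(-\infty,h]$, its load is at most $800e^h+2\gamma_i(w)$.
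\item[(b)] On the heights $[s,s']$ with $s\geqslant0$, and for any $t\geqslant1$, its load is at most
\[
\frac{4(s'+t+1)}{WD_i^w(t)}+\frac{20\,\gamma_i(w)e^{-s}}{WD_i^w(1)} .
\]
\end{enumerate}
\end{lem}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

We now extract good controls from an arbitrary good strategy. The bound in part (b) below does not depend on the number of rungs, which is what Corollary \ref{cor} requires.

\begin{lem}\label{lem:ladder}
Suppose that some balanced law has $S\leqslant\eta$, and fix a side $i$.
\begin{enumerate}
\item[(a)] For every $t\in[1,T_i]$, some control $w$ satisfies
\begin{equation}\label{eq:good}
WD_i^w(t)\geqslant t\,\big(1+\gamma_i(w)e^{-t}\big)/1600 .
\end{equation}
\item[(b)] Let $h\geqslant1$, $R\geqslant2$ and $t_j=hR^{j-1}$, with $t_n\leqslant T_i$. There are controls $w_1,\dots,w_n$ such that the family using $w_j$ on $[t_j,Rt_j]$ has load $\lesssim R$. With equal covariances, the controls found for side $1$ also have load $\lesssim R$ on the same intervals of side $2$.
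\end{enumerate}
\end{lem}
\begin{IEEEproof}See Appendix F.\end{IEEEproof}

\subsection{Sharing the Lowest Rungs}

The logarithmic factors in $\Gamma_K$ are decided at the bottom of the ladders. Given $R$, we say that $n$ controls \emph{reach} $h$ if some family of segments with load $\lesssim R$ covers all heights up to $h$ on both sides, using at most $n$ controls in total and at most $n$ intervals per side.

\begin{lem}\label{lem:base}
Suppose that some balanced law has $S\leqslant\eta$. Let $R\geqslant R_0$, where $R_0$ is a large absolute constant, and let $\tau=\frac12\ln\ln R\geqslant1$.
\begin{enumerate}
\item[(a)] Either one control reaches $R$, or two controls reach $R^2$.
\item[(b)] Two controls reach $R\ln R$.
\item[(c)] Three controls reach $R^2\tau$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}See Appendix G.\end{IEEEproof}

\section{Worst--Case Examples}

The examples use two kinds of scalar sensors.
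\begin{itemize}
\item The \emph{mean sensor} $\mathsf M(d)$ has $f_1=\mathcal N(0,1)$ and $f_2=\mathcal N(\sqrt{2d},1)$.
\item The \emph{variance sensor} $\mathsf V_i(d)$, with $d\geqslant20$, has $f_i=\mathcal N(0,1)$ and $f_{\oi}=\mathcal N(0,d)$.
\end{itemize}
The chain is always symmetric, with $a=b=2\delta/W$ for a parameter $W\geqslant1$. Hence $\phi=\delta/W$. The cheapest control always costs $\delta$, so $J^*\geqslant\delta$.

\begin{ex}[One control]\label{ex1}
Let $W=1/\delta$. The controls are $\mathsf M(0)$ with cost $\delta$ and $\mathsf M(1)$ with cost $1$.
\end{ex}

\begin{ex}[Equal variances]\label{ex2}
Let $W=\Lambda$, $R=\Lambda^{1/n}$, $t_{-1}=0$ and $t_j=R^j$ for $0\leqslant j\leqslant n$. The control $w_j$, $0\leqslant j\leqslant n$, is $\mathsf M(t_j/W)$ with cost $\delta t_je^{t_{j-1}}$.
\end{ex}

\begin{ex}[$K=2m$]\label{ex3}
Let $W=1$, $R=(\Lambda/\ln\Lambda)^{1/m}$ and $t_j=R^j\ln\Lambda$ for $0\leqslant j\leqslant m$. Level $0$ consists of $\mathsf M(t_0)$ with cost $\delta$. Level $j$, $1\leqslant j\leqslant m$, consists of $\mathsf V_1(t_j)$ and $\mathsf V_2(t_j)$, each with cost $\delta e^{t_{j-1}}$.
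\end{ex}

\begin{ex}[$K=2m-1\geqslant3$]\label{ex4}
Let $W=1$, $R=(\Lambda/\ln\ln\Lambda)^{1/m}$, $t_0=\ln\Lambda$ and $t_j=R^j\ln\ln\Lambda$ for $1\leqslant j\leqslant m$. Level $0$ consists of $\mathsf V_1(t_0)$ and $\mathsf V_2(t_0)$, each with cost $\delta$. The other levels are built from the $t_j$ as in Example \ref{ex3}.
\end{ex}

Appendix I shows that in Examples \ref{ex2}--\ref{ex4} the full ladder costs only $\lesssim\delta$ per level, while the restricted strategies cost $\gtrsim R\delta$.

\section{Conclusions}

For nonnegatively correlated two--state chains with Gaussian measurements, we found the exact order of the worst--case loss in average cost caused by keeping $K$ controls. No fixed number of controls or thresholds guarantees a constant factor, but order $\ln\ln(1/\delta)$ of them do, however many controls are available. With equal sensing costs, two controls do. Our constants are large, and the extremal examples have steeply growing costs. We have not treated finite horizons, negatively correlated chains, or more than two states.

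\appendix

\subsection{Proof of Lemma \ref{lem:bal}}

Average the laws of $(p_k,u_k)$ over $k\leqslant L$. Pass to a subsequence along which the upper limit defining $J(\sigma)$ is attained and the averages converge weakly. This is possible because $[a,1-b]\times\mathcal U$ is compact. The cost $\ell$ is continuous on this set by concavity, so the limit has $\E\ell=J(\sigma)$. It also has the stated support.

For continuous $g$, the function $\hat g(p,u)=\E[g(\Phi(q))\mid p,u]$ is continuous by dominated convergence, and $\E g(p_{k+1})=\E\hat g(p_k,u_k)$. Averaging over $k$ gives $\E g(p)=\E\hat g(p,u)$ in the limit, so the limit is balanced. This identity is preserved under weak limits. Hence the balanced laws form a compact set, and one of them has $\E\ell=J^*$.

For a balanced law, $\E q=\E p=\E p'=\Phi(\E q)$, which gives $\E p=\E q=\pi_2$. By the law of total variance,
\[
p'(1-p')=(1-a-b)^2q(1-q)+(1-q)a(1-a)+qb(1-b).
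\]
Thus $\E p(1-p)\leqslant\E q(1-q)+2\phi$, and (\ref{eq:S}) follows from (\ref{eq:e}).

\subsection{Proof of Lemma \ref{lem:D}}

(a) Let $Z=\ln(f_{\oi}/f_i)$, evaluated at a sample from $f_{\oi}$. For $s\geqslant0$,
\begin{equation}\label{eq:Z}
H_i(s)=\E(1-e^{s-Z})^+,\qquad e^{-s}H_{\oi}(s)=\E(e^{-s-Z}-1)^+ .
\end{equation}
Integrating both over $s\geqslant0$ and adding gives $D_i(\infty)=\E[Z-1+e^{-Z}]=\KL(f_{\oi}\|f_i)$. Next, $\kappa_i(s)\leqslant\min(1,e^s)$ gives $D_i(t)\leqslant1+t\leqslant2t$. Finally, $D_i$ is concave and nonnegative on $[0,\infty)$, so $D_i(t)\leqslant tD_i(1)$.

(b) If $I$ starts at a nonpositive point, it lies in $(-\infty,t]$. Otherwise $\int_I\kappa_i\leqslant\int_0^t\kappa_i$ by monotonicity. The second inequality follows from
\[
\int_{-\infty}^{-1}\kappa_i\leqslant e^{-1}H_{\oi}(1)\leqslant(1-e^{-1})H_{\oi}(1)\leqslant\int_{-1}^0\kappa_i .
\]

(c) For $\alpha,\beta>0$, we have $\int_{\mathbb R}e^{-s/2}\min(\alpha,e^s\beta)\,ds=4\sqrt{\alpha\beta}$. By (\ref{eq:kappa}),
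\[
4(1-e^{-B})=\int_{\mathbb R}e^{-s/2}\kappa_i(s)\,ds=\int_0^\infty e^{-s/2}\big(H_1(s)+H_2(s)\big)\,ds .
\]
Since $H_1$ and $H_2$ are nonincreasing, the right side is $\asymp\int_0^1(H_1+H_2)$. So is $D_i(1)$, by (b). Hence $D_i(1)\asymp1-e^{-B}$ for both $i$. This proves the first claim, and the second one when $B\leqslant2$. If $B>2$, we use $\min(f_{\oi},e^sf_i)\leqslant e^{s/2}\sqrt{f_1f_2}$. It gives $H_i(s)\geqslant1-e^{s/2-B}\geqslant1-e^{-1}$ for $0\leqslant s\leqslant B$, and the second claim follows.

(d) After an invertible affine change of variables, $f_i$ is standard normal and $f_{\oi}$ has independent coordinates $\mathcal N(\mu_l,\lambda_l)$. The Gaussian formula for $B$ gives
\begin{align*}
e^{4B}&=\prod_l\frac{(1+\lambda_l)^2}{4\lambda_l}\exp\Big(\frac{\mu_l^2}{1+\lambda_l}\Big)\geqslant\prod_l\Big(1+\frac{(\lambda_l-1)^2}{4\lambda_l}+\frac{\mu_l^2}4\Big)\\
&\geqslant1+\frac14\sum_l(\lambda_l-1-\ln\lambda_l+\mu_l^2)=1+\frac12\KL(f_{\oi}\|f_i),
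\end{align*}
where we used $e^x\geqslant1+x$ and $\ln\lambda\geqslant1-1/\lambda$. By (a), both $B$ and $t$ are therefore $\gtrsim\ln(1+D_i(t))$. Now apply (c) to $D_{\oi}$. With equal covariances, reflection about the midpoint of the means exchanges $f_1$ and $f_2$, so $D_1=D_2$.

\subsection{Proof of Lemma \ref{lem:cross}}

We treat side $1$. The argument uses only $a,b\leqslant1/2$ and $\eta\leqslant\min(\pi_1,\pi_2)/(400e)$, so exchanging the states gives side $2$.

Let $x=\ln(p/(1-p))$ and $v=\E p(1-p)$. For a real level $\omega$, put $\theta=e^\omega/(1+e^\omega)$ and
\[
G(\omega)=\E\big[p(1-\theta)\kappa_1^u(\omega-x)\big],
\]
where the expectation is over both sides. We first show that
\begin{equation}\label{eq:flux}
\phi\Big(1-\frac{2v}{\pi_1\theta}-\frac{2v}{\pi_2(1-\theta)}\Big)\leqslant G(\omega)\leqslant\phi .
\end{equation}
Let $g(p)=\min\{p(1-\theta),\theta(1-p)\}=p(1-\theta)\min(1,e^{\omega-x})$. Bayes' rule gives
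\[
\E[g(q)\mid p,u]=p(1-\theta)\int\min(f_2^u,e^{\omega-x}f_1^u).
\]
By (\ref{eq:kappa}) and balance, $G(\omega)=\E[g(p)-g(q)]=\E[g(p')-g(q)]$. The function $g$ is concave, with supergradient $\mathbf 1_{\{p<\theta\}}-\theta$ at $p$. Since $\E[p'-q]=0$, we obtain
\[
\E[p'-q;\,p'<\theta]\leqslant G(\omega)\leqslant\E[p'-q;\,q<\theta].
\]
Now $p'-q=a(1-q)-bq$. The right side is thus at most $a\E(1-q)=\phi$. The left side equals
\[
\phi-a\E[1-q;\,p'\geqslant\theta]-b\E[q;\,p'<\theta].
\]
Since $a,b\leqslant1/2$, we have $1-q\leqslant2(1-p')$ and $q\leqslant2p'$. The two expectations are therefore at most $2v/\theta$ and $2v/(1-\theta)$. This proves (\ref{eq:flux}).

(a) For $\omega\leqslant0$, (\ref{eq:flux}) gives $\E_1[p\kappa_1^u(\omega-x)]\leqslant2\phi$. The same bound holds for $\omega>0$, because then $\kappa_1^u(\omega-x)\leqslant\kappa_1^u(-x)$ whenever $x\leqslant0$. Integrate it over $\omega\in[s-T_1-1,\,s'-T_1+t]$. If $z=x+T_1$ lies in $[s,s']$, then $\omega-x$ sweeps an interval containing $[-1,t]$. Lemma \ref{lem:D}(b) completes the proof.

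(b) Let $\bar\omega=t-T_1\leqslant0$, with corresponding value $\bar\theta$, and let $\omega\in[-T_1-3,\,\bar\omega-3]$. Then
\[
\theta\geqslant e^\omega/2\geqslant200e^{-3}\eta/\pi_1\geqslant8v/\pi_1,\qquad\pi_2(1-\theta)\geqslant\pi_2/2\geqslant8v .
\]
Hence $G(\omega)\geqslant\phi/2$. Where $x>\bar\omega$, the integrand of $G(\omega)$ equals $\theta(1-p)H_2^u(x-\omega)$. Since $H_2^u$ is nonincreasing, this is at most $\theta/\bar\theta\leqslant2e^{-3}<1/4$ times the integrand of $G(\bar\omega)$. That region therefore contributes at most $\phi/4$, and
\[
\E[p\kappa_1^u(\omega-x);\,x\leqslant\bar\omega]\geqslant\phi/4 .
\]
Integrate over the stated range of $\omega$, which has length $t$, and apply Lemma \ref{lem:D}(b).

\subsection{Proof of Lemma \ref{lem:easy}}

(a) The least sensing cost is at most $J^*$. Under any balanced law, $\E e\leqslant2\E p(1-p)\leqslant2\pi_1\pi_2$.

(b) If $a+b=1$, the predicted belief is constant and a single control is optimal. Suppose that $a+b<1$, so that $\Phi$ is strictly increasing. Let $w_1$ and $w_2$ minimize $\ell(a,\cdot)$ and $\ell(1-b,\cdot)$, with minimum values $\ell_1$ and $\ell_2$. The function $\min_u\ell(\cdot,u)$ is concave, so at $p'$ it is at least $(1-q)\ell_1+q\ell_2$. By Lemma \ref{lem:bal},
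\[
J_0\doteq\pi_1\ell_1+\pi_2\ell_2\leqslant J^* .
\]
Let $\sigma$ use $w_1$ below the threshold $\Phi(1/2)$ and $w_2$ otherwise. The function $\ell(\cdot,w_1)$ is concave and nonnegative on $[0,1]$, and $a\leqslant p'\leqslant a+q$. For $q\leqslant1/2$, we get
\[
\ell(p',w_1)\leqslant\frac{p'}a\ell_1\leqslant2(1-q)\Big(1+\frac qa\Big)\ell_1 .
\]
Symmetrically, $\ell(p',w_2)\leqslant2q\big(1+(1-q)/b\big)\ell_2$ for $q\geqslant1/2$. The sum of the two right sides thus bounds the current cost at $p'$, whichever control is used at the threshold itself. Under a balanced law of $\sigma$, and using (\ref{eq:e}),
\[
J(\sigma)\leqslant2J_0+\Big(\frac{\ell_1}a+\frac{\ell_2}b\Big)\E[2q(1-q)]\leqslant2J_0+\frac{J_0}\phi J(\sigma).
\]
Since $J_0\leqslant\phi/2$, it follows that $J(\sigma)\leqslant4J_0\leqslant4J^*$.

\subsection{Proof of Lemma \ref{lem:seg}}

(a) Side $i$ has probability at most $2\pi_i$, by (\ref{eq:S}) and Markov's inequality. On the segment, (\ref{eq:height}) gives $r+c(w)\leqslant(400e^h+\gamma_i(w))\eta/\pi_i$.

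(b) By Lemma \ref{lem:cross}(a), the expectation of $r$ over the segment is at most $4\phi(s'+t+1)/D_i^w(t)$. To bound the sensing cost, divide the heights into the intervals $[s+j,s+j+1]$, $j\geqslant0$. On the $j$th interval, $c(w)\leqslant r\gamma_i(w)e^{-s-j}$, and the expectation of $r$ over that part of the segment is at most $12\phi/D_i^w(1)$. Sum over $j$, use $12/(1-e^{-1})<20$, and divide by $\eta=W\phi$.

\subsection{Proof of Lemma \ref{lem:ladder}}

We omit the index $i$ from $D$ and $\gamma$. Under the given law, (\ref{eq:height}) yields
\begin{equation}\label{eq:budget}
\E_i\big[r(1+\gamma(u)e^{-z})\big]\leqslant\E[2p(1-p)+400c(u)]\leqslant400\eta .
\end{equation}

(a) Let $M=\max_uD^u(t)/(1+\gamma(u)e^{-t})$. Since $e^{-t}\leqslant e^{-z}$ when $z\leqslant t$, Lemma \ref{lem:cross}(b) and (\ref{eq:budget}) give $\phi t/4\leqslant400\eta M$. This is (\ref{eq:good}).

(b) Choose weights $\beta_n,\dots,\beta_1\geqslant0$, in this order, so that for each $l$
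\begin{equation}\label{eq:weights}
\max_u\frac{\sum_{j\geqslant l}\beta_jD^u(t_j)}{1+\gamma(u)e^{-t_l}}=1 .
\end{equation}
This is possible for the following reason. The left side is continuous in $\beta_l$, and it is unbounded by (a). At $\beta_l=0$ it vanishes if $l=n$. If $l<n$, it is at most $1$ there, by (\ref{eq:weights}) for $l+1$ and $t_l<t_{l+1}$. Let $w_l$ attain the maximum.

Multiply Lemma \ref{lem:cross}(b) at $t=t_j$ by $\beta_j$ and sum over $j$. At a height $z\leqslant t_n$, apply (\ref{eq:weights}) with the smallest $l$ such that $t_l\geqslant z$. With (\ref{eq:budget}), this gives
\begin{equation}\label{eq:sum}
\frac\phi4\sum_j\beta_jt_j\leqslant\E_i\Big[r\sum_{j:\,t_j\geqslant z}\beta_jD^u(t_j)\Big]\leqslant400\eta .
\end{equation}
On the $l$th segment, $u=w_l$ and $t_l\leqslant z\leqslant Rt_l$. By (\ref{eq:height}) and (\ref{eq:weights}),
\begin{equation}\label{eq:point}
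r+c(u)\leqslant r\big(1+\gamma(u)e^{-t_l}\big)=r\sum_{j\geqslant l}\beta_jD^u(t_j)\leqslant\sum_{j=1}^n\beta_j\,rD^u(t_j)\mathbf 1_{\{0\leqslant z\leqslant Rt_j\}} .
\end{equation}
The last expression does not depend on $l$. Under any balanced law, Lemma \ref{lem:cross}(a) bounds its expectation on side $i$ by $12R\phi\sum_j\beta_jt_j$. This is $\lesssim R\eta$ by (\ref{eq:sum}).

With equal covariances, $D_2=D_1$ and $\gamma_2\leqslant\gamma_1$. Hence (\ref{eq:point}), with the controls and weights of side $1$, also holds on side $2$, and the same bound follows.

\subsection{Proof of Lemma \ref{lem:base}}

We say that a control \emph{serves} an interval of heights if the corresponding segment has load $\lesssim R$. We call it \emph{cheap} if $\gamma_1\leqslant R$. By Lemma \ref{lem:seg}(a), a cheap control serves $(-\infty,\ln R]$ on both sides. A cheapest control $u_0$ is cheap, because $c(u_0)\leqslant S\leqslant\eta$. If $T_1\leqslant\ln R$, then $u_0$ covers everything. We may therefore assume that $T_1>\ln R$.

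For $t\in[1,T_1]$, let $w(t)$ be a control satisfying (\ref{eq:good}) on side $1$, and let $\gamma=\gamma_1(w(t))$. By Lemma \ref{lem:D}(a), (c) and (d), this control satisfies, for both $i$,
\begin{equation}\label{eq:speed}
WD_i(1)\gtrsim1+\gamma e^{-t},\qquad WD_i(t)\gtrsim W\ln(1+t/W),\qquad WD_1(t)\gtrsim t .
\end{equation}
Apply Lemma \ref{lem:seg}(b) with $s=t$. Its second term is $\lesssim1$ by (\ref{eq:speed}), and its first term is $\lesssim s'/(WD_i(t))$. We conclude that
\begin{equation}\label{eq:serve}
w(t)\text{ serves }[t,R\nu]\text{ on both sides whenever }\nu\lesssim\max\{1+\gamma e^{-t},\,W\ln(1+t/W)\}.
\end{equation}
On side $1$, we may also take $\nu\lesssim t$. Below we use that $W\ln(1+t/W)$ increases with $W$.

(a) If $w(1)$ is cheap, it reaches $R$ by itself. Otherwise, (\ref{eq:serve}) allows $\nu=R$, so $u_0$ and $w(1)$ reach $R^2$.

(b) Take $t=\frac12\ln R$. If $w(t)$ is not cheap, then $\gamma e^{-t}>\sqrt R\geqslant\ln R$, so $u_0$ and $w(t)$ reach $R\ln R$. If $w(t)$ is cheap, it serves $(-\infty,R\ln R]$ on side $1$ and $(-\infty,\ln R]$ on side $2$. This is enough when $T_2\leqslant\ln R$. Otherwise, take a control satisfying (\ref{eq:good}) on side $2$ for the same $t$. By the calculation above with the sides exchanged, it serves $[t,R\ln R]$ on side $2$.

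(c) If one control reaches $R\tau$, then one rung of Lemma \ref{lem:ladder}(b) on each side that is not yet covered completes the proof. We distinguish three cases.

\emph{Case 1: $W\leqslant\tau$.} Take $t=\frac12\ln R$. From (\ref{eq:good}) and $D_1(t)\leqslant2t$, we get $\gamma\leqslant3200\,\tau\sqrt R\leqslant R$, so $w(t)$ is cheap. Moreover, $W\ln(1+t/W)\geqslant\ln(1+t)\geqslant\tau$. Thus $w(t)$ reaches $R\tau$.

\emph{Case 2: $W>\tau$ and $w(\tau)$ is cheap.} Here $W\ln(1+\tau/W)\geqslant\tau\ln2$, so $w(\tau)$ reaches $R\tau$.

\emph{Case 3: $w(\tau)$ is not cheap.} By (\ref{eq:serve}), $u_0$ and $w(\tau)$ reach $h=R^2e^{-\tau}$. If $h\geqslant T_1$, we are done. Otherwise, we add the control $w(h)$. The first bound in (\ref{eq:speed}) for $w(\tau)$, together with $D_i(1)\leqslant2$, gives $W\gtrsim Re^{-\tau}$. Consequently,
\[
W\ln(1+h/W)\gtrsim Re^{-\tau}\ln R=R\sqrt{\ln R}\geqslant R\tau .
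\]
By (\ref{eq:serve}), $w(h)$ serves $[h,R^2\tau]$ on both sides.

\subsection{Proofs of Theorems \ref{thm:up} and \ref{thm:eq}}

If $J^*\leqslant\phi/2$, both theorems follow from Lemma \ref{lem:easy}(b). If $5J^*>\pi_2/(400e)$, both follow from Lemma \ref{lem:easy}(a). In the remaining case, $\eta=5J^*$ is an admissible scale, and Lemma \ref{lem:bal} provides a balanced law with $S\leqslant J^*+2\phi\leqslant\eta$.

For Theorem \ref{thm:up}, note that $T_2\leqslant T_1\leqslant\Lambda$. By (\ref{eq:load}), if $K$ controls reach $\Lambda$, we obtain a strategy with at most $2K-1$ thresholds and cost $\lesssim RJ^*$. By Lemma \ref{lem:ladder}(b), a reach $h$ can be extended to $hR^n$ with $2n$ more controls, or with $n$ more if the covariances are equal. Rungs that start above $T_i$ are omitted. The added load is $\lesssim R$, whatever the value of $n$.

\emph{Equal covariances.} In either case of Lemma \ref{lem:base}(a), $K$ controls reach $R^K$. Take $R=R_0\Lambda^{1/K}$.

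\emph{Even $K=2m$.} By Lemma \ref{lem:base}(b), $K$ controls reach $R^m\ln R$. Take $R=R_0(\Lambda/\ln\Lambda)^{1/m}$. Then $\ln R\geqslant(\ln\Lambda)/(2m)$, so $R^m\ln R\geqslant R_0^m\Lambda/(2m)\geqslant\Lambda$.

\emph{Odd $K=2m-1\geqslant3$.} By Lemma \ref{lem:base}(c), $K$ controls reach $R^m\tau$. Take $R=R_0(\Lambda/\ln\ln\Lambda)^{1/m}$. Again $\ln R\geqslant(\ln\Lambda)/(2m)$. Hence $\ln\ln\Lambda\leqslant\ln(2m)+2\tau\leqslant R_0^m\tau$, which gives $R^m\tau\geqslant\Lambda$.

For Theorem \ref{thm:eq}, we may assume from the start that $c\equiv0$, since adding a common constant to all costs cannot increase $J(\sigma)/J^*$. On the whole of side $i$, use a control satisfying (\ref{eq:good}) with $t=T_i$. Lemma \ref{lem:seg}(a) with $h=0$, and Lemma \ref{lem:seg}(b) on $[0,T_i]$ with $t=T_i$, show that its load is $\lesssim1$. Now apply (\ref{eq:load}).

\subsection{Proofs of Theorem \ref{thm:low} and Corollary \ref{cor}}

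The upper bounds are Lemma \ref{lem:easy}(a) and Theorem \ref{thm:up}. We prove the lower bounds in six steps.

\emph{1) The sensors.} For $\mathsf M(d)$, both relative entropies equal $d$ and $B=d/4$. By Lemma \ref{lem:D}, for both $i$ and all $t\geqslant1$,
\begin{equation}\label{eq:M}
D_i(t)\leqslant d,\qquad D_i(t)\gtrsim\min(d,t).
\end{equation}
For $\mathsf V_i(d)$, we have
\begin{equation}\label{eq:V}
D_i(t)\leqslant d,\qquad D_i(t)\gtrsim\min(d,t),\qquad D_{\oi}(t)\leqslant\ln d .
\end{equation}
The two upper bounds follow from the relative entropies $\frac12(d-1-\ln d)$ and $\frac12(1/d-1+\ln d)$. For the lower bound, the variable in (\ref{eq:Z}) is $Z=\frac12((d-1)N^2-\ln d)$ with $N$ standard normal. The event $N^2\geqslant1$ has probability above $0.3$, and on it $Z\geqslant d/4+1$. Thus $H_i(s)\geqslant0.3(1-e^{-1})$ for $0\leqslant s\leqslant d/4$.

\emph{2) The optimal costs.} We use the scale $\eta=\delta$, for which $T_i\leqslant\Lambda$ and $\gamma_i=c/(2\delta)$. A control of cost $\delta$ has load $\lesssim1$ on $(-\infty,0]$. The heights $[0,\Lambda]$ are covered as follows, with $t_{-1}=0$.
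\begin{itemize}
\item In Example \ref{ex1}, use $\mathsf M(1)$, and apply Lemma \ref{lem:seg}(b) with $t=1$.
\item In Example \ref{ex2}, use $w_j$ on $[t_{j-1},t_j]$, and apply Lemma \ref{lem:seg}(b) with $t=1$. Here $WD_i^{w_j}(1)\gtrsim t_j$.
\item In Examples \ref{ex3} and \ref{ex4}, use $\mathsf V_i(t_j)$ on the heights $[t_{j-1},t_j]$ of side $i$, except that level $0$ of Example \ref{ex3} uses $\mathsf M(t_0)$. Apply Lemma \ref{lem:seg}(b) with $t=t_j$.
\end{itemize}
By (\ref{eq:M}) and (\ref{eq:V}), every one of these segments has load $\lesssim1$. Therefore $J^*\lesssim\delta$ in Example \ref{ex1}, $J^*\lesssim n\delta$ in Example \ref{ex2}, and $J^*\lesssim m\delta$ in Examples \ref{ex3} and \ref{ex4}.

In Example \ref{ex1}, each control used alone costs at least $1/2$. This proves $\rho_1^=(\delta)\gtrsim1/\delta$.

\emph{3) A necessary condition.} Take any strategy confined to $K$ controls, and its balanced law from Lemma \ref{lem:bal}. Its cost is at least $S-2\phi\geqslant S-2\delta$, so it is enough to bound $S$ from below. Suppose that $S\leqslant A\delta$ with $1\leqslant A\leqslant\Lambda$. The scale $A\delta$ is admissible, and it has $T_i=\Lambda-\ln(800A)\geqslant\Lambda/2$. Apply Lemma \ref{lem:cross}(b) and (\ref{eq:height}) at this scale, and multiply by the parameter $W=\delta/\phi$ of the example. We obtain
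\begin{equation}\label{eq:nec}
\E_i\big[rWD_i^u(t);\ r\leqslant800A\delta e^t\big]\geqslant\delta t/4,\qquad1\leqslant t\leqslant\Lambda/2 .
\end{equation}

\emph{4) Example \ref{ex2}.} Assume that $R$ exceeds a large absolute constant, and let $A=nR\leqslant\Lambda$. Call a level $j\geqslant1$ \emph{high} if $t_j\geqslant2\ln(800A)$. We claim that a strategy that omits $h$ high levels has
\begin{equation}\label{eq:omit}
S\geqslant h(R-1)\delta/24 .
\end{equation}
This is clear if $S>A\delta$. Otherwise, let $j$ be an omitted high level, and take $t=t_j/2$ in (\ref{eq:nec}). On the event in (\ref{eq:nec}), $r\leqslant\delta e^{t_j}$. For $l>j$, (\ref{eq:M}) then gives $rWD_i^{w_l}(t)\leqslant\delta e^{t_j}t_l\leqslant c(w_l)$. For $l<j$, it gives $WD_i^{w_l}(t)\leqslant t_l$. Put $N_l=\E[r;u=w_l]$, so that $\sum_lN_l\leqslant2S$. Dividing (\ref{eq:nec}) by $t_j$, we find
\[
\frac\delta8\leqslant\sum_{l<j}R^{l-j}N_l+R^{-j}S .
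\]
Summing over the omitted high levels gives $h\delta/8\leqslant3S/(R-1)$, which is (\ref{eq:omit}).

First fix $K$, take $n=K$, and let $\delta\to0$. All levels $j\geqslant1$ are eventually high, and one of the $K+1$ controls is omitted. If it is $w_0$, then $S\geqslant c(w_1)\geqslant R\delta$. Otherwise (\ref{eq:omit}) applies with $h=1$. Hence $J_K/J^*\gtrsim\Lambda^{1/K}/K$.

Next let $K$ be arbitrary, and take $n=3K$. If $R=\Lambda^{1/(3K)}$ is below the absolute constant, then $\rho_K^=\geqslant1\gtrsim R$. Otherwise $R^{K+1}\geqslant2\ln(2400KR)$, so the $2K$ levels $j>K$ are all high. At least $K$ of them are omitted. By (\ref{eq:omit}), $J_K\gtrsim KR\delta$, while $J^*\lesssim K\delta$. Hence $\rho_K^=(\delta)\gtrsim\Lambda^{1/(3K)}$.

\emph{5) Example \ref{ex3}.} Fix $m$ and let $\delta\to0$. We show that $S\geqslant R\delta/24$ for every strategy with at most $2m$ controls, which gives $J_K/J^*\gtrsim\Gamma_K/m$. Since $R\leqslant\Lambda$, we may assume that $S<\Lambda\delta$ and take $A=\Lambda$. Every control above level $0$ costs at least $\Lambda\delta$, so level $0$ is used.

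Let $j\geqslant1$ and $t=t_j/2$. Since $t_j\geqslant\Lambda^{1/m}$, we eventually have $800\Lambda e^{t_j/2}t_j\leqslant e^{t_j}$. Also $D_i^u(t)\leqslant t_j$ by Lemma \ref{lem:D}(a). On the event in (\ref{eq:nec}), every control above level $j$ therefore satisfies $rD_i^u(t)\leqslant\delta e^{t_j}\leqslant c(u)$. Suppose that all controls used at levels $0,\dots,j$ satisfy $D_i^u(t)\leqslant\nu$, where $\nu\geqslant1$. Then (\ref{eq:nec}) gives $\delta t_j/8\leqslant2\nu S+S$, and so
\begin{equation}\label{eq:gap}
S\geqslant\frac{\delta t_j}{24\nu}.
\end{equation}
There are $2m+1$ controls, so some $\mathsf V_i(t_j)$ with $j\geqslant1$ is omitted. On side $i$, every sensor $\mathsf V_{\oi}(t_l)$ has $D_i\leqslant\ln\Lambda=t_0$ by (\ref{eq:V}). The other controls used at levels $0,\dots,j$ have $D_i\leqslant t_{j-1}$. Thus (\ref{eq:gap}) holds with $\nu=t_{j-1}$, and $S\geqslant R\delta/24$.

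\emph{6) Example \ref{ex4}.} The reduction to $S<\Lambda\delta$ and the derivation of (\ref{eq:gap}) are unchanged, and some control of level $0$ is used. A strategy with at most $2m-1$ of the $2m+2$ controls omits at least three.

If it omits some $\mathsf V_i(t_j)$ with $j\geqslant2$, then (\ref{eq:gap}) holds with $\nu=t_{j-1}\geqslant\ln\Lambda$, as before. Otherwise, it omits both controls of level $1$ and one control $\mathsf V_i(t_0)$ of level $0$. The only control used at levels $0$ and $1$ is then $\mathsf V_{\oi}(t_0)$, which has $D_i\leqslant\ln t_0=\ln\ln\Lambda$. Now (\ref{eq:gap}) holds with $j=1$ and $\nu=\ln\ln\Lambda$. In both cases $S\geqslant R\delta/24$, so $J_K/J^*\gtrsim\Gamma_K/m$. This completes the proof of Theorem \ref{thm:low}.

For Corollary \ref{cor}, Theorems \ref{thm:up} and \ref{thm:low} provide an absolute constant $C\geqslant2$ such that $\rho_K\geqslant\rho_K^=\geqslant\Lambda^{1/(3K)}/C$ for all $K$, and $\rho_K\leqslant C\Lambda^{2/K}$ for all $K\geqslant2$. Let $A\geqslant C^2$. If $\rho_K^=\leqslant A$, then $\Lambda^{1/(3K)}\leqslant A^2$, so $K\geqslant\ln\Lambda/(6\ln A)$. If $K\geqslant\max\{2,4\ln\Lambda/\ln A\}$, then $\rho_K\leqslant C\sqrt A\leqslant A$.

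\end{document}
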